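# Maximum-Entropy Attention Is Lipschitz Exactly on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the measure-theoretic model of attention of Vuckovic, Baratin and Tachet des Combes, each layer ends with a moment projection, either onto Dirac masses or onto an exponential family. Existing regularity results treat the first choice. We ask when the second is Lipschitz in the 1-Wasserstein distance. Consider the projection that replaces a measure on a convex body by the maximum-entropy law with the same mean. We prove that this projection, and the self-attention built on it, are Lipschitz if and only if the body is a polytope. We determine, up to factors depending only on the dimension, the worst Lipschitz constant for given facet normals and the modulus of continuity for every strictly convex body. The proof also yields a sharp Hoffman-type bound for log-concave measures, and an extension of the transport form of Efron's theorem to arbitrary linear constraints.

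**Contents.** 1 Introduction · 2 Preliminaries · 3 Modelling Maximum-Entropy Attention · 4 Structural Analysis of Ridge Measures · 5 Regularity of the Moment Projection · 6 Applications · 7 Related Work · 8 Conclusion · A Proofs From Section 4 · B Proofs From Section 5

## 1 Introduction

Vuckovic et al. (2020) factor attention into a Boltzmann–Gibbs reweighting, a lookup, and a *moment projection* onto a finite-dimensional family of measures. They single out two such families. Dirac masses give ordinary attention. Exponential families make the last step a Kullback–Leibler projection, and their variational description of attention is derived from this case.

Their Lipschitz theory covers only Dirac masses, and so, as far as we know, does all later work. The exponential case is different because the natural parameter blows up near the boundary of the representation space $E$. The covariance degenerates there, at different rates in different directions.

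**Objective and Contributions.** We ask: *on which representation spaces is attention with an exponential-family projection Lipschitz?* Let $\nu_x$ be the maximum-entropy law on $E$ with mean $x$. The question reduces to this family, and the answer is

$$\sup_{x\neq y}\frac{W_1(\nu_x,\nu_y)}{\|x-y\|}<\infty\quad\Longleftrightarrow\quad \bar E\text{ is a polytope}.$$

We prove the following quantitative statements.

1. On a polytope in $\mathbb R^d$, the Lipschitz constant is at most $C_d\kappa$, where $\kappa$ is a condition number of the facet normals. The linear dependence on $\kappa$ is optimal for every set of normals (Theorem 8).
2. A Lipschitz constant $\tau$ forces $\bar E$ to have at most $C^d\tau^{d-1}$ extreme points (Theorem 9).
3. On a strictly convex body, the modulus of continuity is comparable to the length of the longest chord centred near the boundary (Theorem 11). On a Euclidean ball with $d\ge2$, the Hölder exponent is exactly $1/2$.
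4. For densities $\exp(-\sum_kV_k(a_k\cdot x-b_k))$ with convex $V_k$, we determine the worst-case Wasserstein response to each change of $b$, up to a factor $C_d$ (Theorem 7).

Sections 2 and 3 set up the model and turn the question into one about linear regression. Section 4 solves the regression problem, and Section 5 states the regularity theorems. Applications and earlier work follow in Sections 6 and 7. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 The Attention Kernel

Fix any norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$; Vuckovic et al. use $\ell_1$. Lipschitz constants and $W_1$ refer to this norm. We write $\mu(f)=\int f\,d\mu$, and $\bar\mu$ for the mean of $\mu$. The contraction coefficient of a map $\Phi$ on probability measures is

$$\tau(\Phi)=\sup_{\mu\ne\mu'}\frac{W_1(\Phi(\mu),\Phi(\mu'))}{W_1(\mu,\mu')}.$$

Its modulus of continuity at $t$ is the supremum of the numerator over $W_1(\mu,\mu')\le t$. Constants written $C_d$ or $c_d$ depend only on $d$.

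**Assumption 1.** The set $E\subset\mathbb R^d$ is nonempty, bounded, open and convex. The interaction potential $G:E\times E\to\mathbb R$ is Lipschitz and bounded below by a positive constant.

Let $\Psi_g(\mu)=g\mu/\mu(g)$. Given a moment projection $\Pi$, the attention kernel with identity lookup is

$$\mathbf A_\mu(x,\cdot)=\Pi[\Psi_{G(x,\cdot)}(\mu)].$$

Self-attention is the map $\mathbf A:\mu\mapsto\mu\mathbf A_\mu$ on $\mathcal P(E)$.

We write $\mathbf A^\delta$ for ordinary attention, in which $\Pi(\mu)=\delta_{\bar\mu}$. It pushes $\mu$ forward by $x\mapsto\int yG(x,y)\mu(dy)/\int G(x,y)\mu(dy)$. Both integrals are bounded and Lipschitz in $(x,\mu)$, and the second is bounded below. Hence $\tau(\mathbf A^\delta)<\infty$ for every $E$.

### 2.2 Exponential Families

Let $\lambda$ be the uniform law on $E$. Let $F:\bar E\to\mathbb R^l$ be Lipschitz, with $1,F_1,\dots,F_l$ linearly independent, and put $\lambda_\theta=\Psi_{\exp(\theta\cdot F)}(\lambda)$. The map $\theta\mapsto\lambda_\theta(F)$ is a diffeomorphism from $\mathbb R^l$ onto the interior of $\operatorname{conv}F(\bar E)$. Its Jacobian is the covariance matrix of $F$ (Brown, 1986, Chapters 2 and 3). When $\mu(F)$ lies in this interior, $\Pi_F(\mu)$ is the unique $\lambda_\theta$ with $\lambda_\theta(F)=\mu(F)$.

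Our main case is $F(x)=x$, the feature that ordinary attention preserves. We write $\nu_x$ for the member with mean $x\in E$, and $\Pi_E(\mu)=\nu_{\bar\mu}$. From now on, $\mathbf A$ denotes self-attention with the projection $\Pi_E$.

### 2.3 Facts From Convexity

We use three published facts.

- **(F1)** A real random variable $Y$ with log-concave density satisfies $\operatorname{Var}Y\le C(\mathbb E|Y-\mathbb EY|)^2$, with $C$ absolute. If $Y\ge0$, then also $\operatorname{Var}Y\le(\mathbb EY)^2$ (Karlin et al., 1961; Lovász and Vempala, 2007, Section 5).
- **(F2)** A log-concave density $p$ on $\mathbb R^d$ with mean zero and identity covariance satisfies $c_d\mathbf 1_{\{\|y\|_1\le c_d\}}\le p(y)\le C_de^{-c_d\|y\|_1}$ (Lovász and Vempala, 2007; Kim and Samworth, 2016).
- **(F3)** There is an absolute $c>0$ such that $|K||K^\circ|\ge c^d|L||L^\circ|$ for all convex bodies $K,L\subset\mathbb R^d$ with $0\in\operatorname{int}K$ and $L=-L$. Here $|\cdot|$ is volume and $\circ$ denotes the polar. This combines Bourgain and Milman (1987) with the Blaschke–Santaló inequality.

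## 3 Modelling Maximum-Entropy Attention

### 3.1 Reduction to the Projection

Set
$$\Omega_E(t)=\sup\{W_1(\nu_x,\nu_y):\|x-y\|\le t\}.$$
We have $\|\bar\mu-\bar\mu'\|\le W_1(\mu,\mu')$, with equality for Dirac masses. Therefore $\Omega_E$ is the modulus of continuity of $\Pi_E$, and $\tau(\Pi_E)\ge1$ is the Lipschitz constant of $x\mapsto\nu_x$.

**Proposition 1.** *We have $\tau(\Pi_E)\le\tau(\mathbf A)\le\tau(\Pi_E)\tau(\mathbf A^\delta)$. The modulus of continuity of $\mathbf A$ lies between $\Omega_E$ and $(1+\tau(\mathbf A^\delta))\Omega_E$.*

*Proof.* The lower bounds hold because $\mathbf A$ maps $\delta_x$ to $\nu_x$. For the upper bounds, note that $\mu\mathbf A_\mu=\int\nu_z\,(\mu\mathbf A^\delta_\mu)(dz)$. If $(Z,Z')$ couples $\mu\mathbf A^\delta_\mu$ and $\mu'\mathbf A^\delta_{\mu'}$ optimally, then
$$W_1(\mu\mathbf A_\mu,\mu'\mathbf A_{\mu'})\le\mathbb E\,\Omega_E(\|Z-Z'\|).$$
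Now use $\Omega_E(r)\le\tau(\Pi_E)r$ and $\Omega_E(r)\le(1+r/t)\Omega_E(t)$. The last inequality follows by subdividing segments. ∎

### 3.2 The Contraction Coefficient as a Regression Slope

Let $Q_\theta$ be the orthogonal projection of $L^2(\lambda_\theta)$ onto $\operatorname{span}(1,F_1,\dots,F_l)$.

**Proposition 2.** $\tau(\Pi_F)=\sup\{\|Q_\theta f\|_{Lip}:\theta\in\mathbb R^l,\ \|f\|_{Lip}\le1\}$.

*Proof.* Let $\zeta$ be a signed measure of mass zero, and write $\Pi_F(\mu+t\zeta)=\lambda_{\theta_t}$. Then $\dot\theta_t=\operatorname{Cov}(F)^{-1}\zeta(F)$, so
$$\tfrac{d}{dt}\lambda_{\theta_t}(f)=\operatorname{Cov}(f,F)\operatorname{Cov}(F)^{-1}\zeta(F)=\zeta(Q_{\theta_t}f).$$
Taking $\zeta=\mu'-\mu$ and integrating proves "$\le$".

For "$\ge$", take $\mu=\lambda_\theta$, and let $\zeta$ be the difference of the uniform laws on two small balls of equal radius around $x,y\in E$. For small $t>0$, the measure $\mu+t\zeta$ is a probability measure within distance $t\|x-y\|$ of $\mu$. Thus $|\zeta(Q_\theta f)|\le\tau(\Pi_F)\|x-y\|$. Let the radius tend to zero. ∎

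For $F(x)=x$, the quantity to control is therefore the least-squares slope
$$\beta_\mu(f)=\operatorname{Cov}_\mu(X)^{-1}\operatorname{Cov}_\mu(X,f),\qquad \tau(\Pi_E)=\sup_{x\in E,\ \|f\|_{Lip}\le1}\|\beta_{\nu_x}(f)\|_*.\tag{1}$$
Gaussian-type families can be settled at once.

**Corollary 3.** *If $F$ is $C^2$ and $\operatorname{span}(1,F)$ contains $x_1,\dots,x_d$ and $\|x\|_2^2$, then $\tau(\Pi_F)=\infty$ for every $E$.*

*Proof.* Suppose $\tau(\Pi_F)<\infty$. The Lipschitz seminorm is a norm on $\operatorname{span}F$, so Proposition 2 bounds $\operatorname{Cov}(F)^{-1}\operatorname{Cov}(F,f)$ uniformly. Hence $\lambda_\theta$ is a $W_1$-Lipschitz function of its moment vector.

Fix $v\in E$. The family contains the restrictions to $E$ of $\mathcal N(v,\sigma^2I)$. As $\sigma\to0$ they tend to $\delta_v$, and their moments are $F(v)+O(\sigma^2)$. Their distance to $\delta_v$ would then be $O(\sigma^2)$, but it is of order $\sigma$. ∎

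## 4 Structural Analysis of Ridge Measures

Fix nonzero vectors $a_1,\dots,a_n$ that span $\mathbb R^d$. Repetitions are allowed.

**Definition 4 (Ridge Measure).** Let $V_k:\mathbb R\to(-\infty,+\infty]$ be convex and lower semicontinuous. For $b\in\mathbb R^n$, the *ridge measure* $\mu_b$ is the probability measure with density proportional to
$$\exp\Big(-\sum_{k=1}^nV_k(a_k\cdot x-b_k)\Big),$$
provided that this function has a finite positive integral.

If $\bar E$ is a polytope with facet normals parallel to some of the $a_k$, then every $\nu_x$ is a ridge measure. Indeed, each $V_k$ can be taken linear on an interval and infinite outside it.

**Definition 5 (Vertices and Condition Number).** A set $B\subset\{1,\dots,n\}$ is a *basis* if $(a_k)_{k\in B}$ is a basis of $\mathbb R^d$. Its dual basis is $(u_k^B)_{k\in B}$. The *vertex* $v_B(b)=\sum_{k\in B}b_ku_k^B$ solves $a_k\cdot v=b_k$ for $k\in B$. Put
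$$R(b)=\max_B\|v_B(b)\|,\qquad\kappa=\max_B\max_{k\in B}\|a_k\|_*\|u_k^B\|.$$

For the Euclidean norm and unit vectors $a_k$, the number $1/\kappa$ is the smallest nonzero distance from an $a_k$ to a subspace spanned by others. This is the parameter $\delta$ of Brunsch and Röglin (2013).

**Theorem 6.** *Every ridge measure $\mu$ and every Lipschitz function $f$ satisfy*
$$\|\beta_\mu(f)\|_*\le C_d\,\kappa\,\|f\|_{Lip}.$$

**Theorem 7.** *Whenever $\mu_b$ and $\mu_{b'}$ are defined,*
$$W_1(\mu_b,\mu_{b'})\le C_d\,R(b'-b).$$
*For every $b,b'$, some choice of potentials gives $W_1(\mu_b,\mu_{b'})=R(b'-b)$.*

In both theorems, $C_d$ is independent of $n$, of the potentials and of the norm.

*Proof Sketch.* The full proofs are in Appendix A. Suppose that the coordinate $X_i$ fluctuates on the scale $\sigma_i$. Cauchy–Schwarz bounds $\operatorname{Cov}(f,X_i)$ by a multiple of $\sigma_i\max_j\sigma_j$, whereas (1) requires $\sigma_i^2$. We obtain the stronger bound when each $a_k$ has its largest coefficient on the widest coordinate that it involves. In that case, the conditional law of the wide coordinates is Lipschitz in the narrow ones, apart from a tail that can be passed to the next scale. A greedy rescaling then brings every ridge measure into this form. Its cost is bounded by distances between vertices. ∎

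## 5 Regularity of the Moment Projection

The proofs of Theorems 8, 9 and 11 are in Appendix B. The first gives the Lipschitz constant on polytopes.

**Theorem 8.** *Let $\bar E$ range over the polytopes whose facet normals are parallel to members of $a_1,\dots,a_n$. Then*
$$\frac{3}{\pi^2}\,\kappa\le\sup_E\tau(\Pi_E)\le C_d\,\kappa.$$

In the other direction, a finite Lipschitz constant forces a large normal cone at each extreme point.

**Theorem 9.** *There is an absolute constant $C$ such that, if $\tau=\tau(\Pi_E)<\infty$, then $\bar E$ has at most $C^d\tau^{d-1}$ extreme points.*

Together these results answer our question.

**Theorem 10.** *Under Assumption 1, the following are equivalent:*

1. *$\bar E$ is a polytope;*
2. *$\tau(\Pi_E)<\infty$;*
3. *$\tau(\mathbf A)<\infty$ for some potential $G$;*
4. *$\tau(\mathbf A)<\infty$ for every potential $G$.*

*Proof.* Theorems 8 and 9 show that the first two statements are equivalent. Proposition 1 shows that the last three are equivalent. ∎

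To describe what happens on other bodies, define
$$\rho_E(t)=\sup\{\|z\|:\ x\in E,\ x\pm z\in\bar E,\ \operatorname{dist}(x,\partial E)\le t\}.$$

**Theorem 11.** *Let $t>0$ be at most the inradius of $E$. Then $\Omega_E(t)\le64d^{3/2}\rho_E(t)$. If $\bar E$ is strictly convex, then also $\Omega_E(t)\ge\rho_E(t)/(128d)$.*

The obstruction lies entirely at the boundary. By (1), the map $x\mapsto\nu_x$ is Lipschitz on compact subsets of any $E$.

## 6 Applications

### 6.1 Boxes, Polygons and Balls

On an interval the laws $\nu_x$ are stochastically ordered, so $\tau(\Pi_E)=1$. For the $\ell_1$ norm, $W_1$ is additive over product measures, which gives $\tau(\Pi_{E_1\times E_2})=\max_i\tau(\Pi_{E_i})$. Thus $\tau(\Pi_E)=1$ on every coordinate box.

On the Euclidean unit ball with $d\ge2$, we have $\rho_E(t)=\sqrt{2t-t^2}$. By Theorem 11 and Proposition 1, self-attention is $\frac12$-Hölder and no better, whatever the potential. Bounding tokens coordinatewise and bounding their Euclidean norm therefore lead to different regularity.

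A regular $N$-gon has $\kappa\le N/2$ in the Euclidean norm. Theorems 8 and 9 then give $\tau(\Pi_E)=\Theta(N)$. For even $d$, a product of $d/2$ such polygons has $N^{d/2}$ vertices and $\tau=O(N)$ in $\ell_1$. The exponent in Theorem 9 is thus optimal for $d=2$, and optimal within a factor of two for all even $d$.

### 6.2 Other Base Measures

**Proposition 12.** *Theorem 10 remains true when $\lambda$ is replaced by $\Psi_g(\lambda)$, for any Lipschitz $g$ with $\inf g>0$.*

*Proof.* Propositions 1 and 2 hold unchanged. Fix $\theta$. Use primes for the law $\Psi_g(\lambda_\theta)$ and no primes for $\lambda_\theta$, and let $\Sigma',\Sigma$ be the covariance matrices. We have
$$\operatorname{Cov}'(X,f)=\operatorname{Cov}(X,\tilde f),\qquad\tilde f=g\,(f-\mathbb E'f)/\mathbb Eg,$$
and $\|\tilde f\|_{Lip}\le C\|f\|_{Lip}$ uniformly in $\theta$.

Suppose the unprimed slopes are uniformly bounded. Then so is $\Sigma^{-1}\operatorname{Cov}'(X,f)$ for 1-Lipschitz $f$. Taking $f$ linear bounds $\Sigma^{-1}\Sigma'$. Its determinant is bounded below, because $\Sigma'\succeq(\inf g/\sup g)\Sigma$. Hence its inverse is bounded, and so are the primed slopes. The same argument with $1/g$ gives the converse. ∎

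### 6.3 Conditioning on Linear Constraints

Let $Z_1,\dots,Z_n$ be independent, with upper semicontinuous log-concave densities. Let $T$ be an $(n-d)\times n$ matrix of full row rank. Write $\pi_y$ for the conditional law of $Z$ given $TZ=y$, defined by normalizing the product density on this fibre when its integral is positive. A solution of $Tz=h$ is *basic* if its support indexes linearly independent columns.

**Corollary 13.** *For every norm on $\mathbb R^n$,*
$$W_1(\pi_y,\pi_{y'})\le C_d\max\{\|z\|:z\text{ is a basic solution of }Tz=y'-y\}.$$

*Proof.* Call the maximum $r$. Fix a basic solution $z$, and fix $z_0$ with $Tz_0=y$. Parametrize the two fibres by $z_0+u$ and $z_0+z+u$, with $u\in\ker T$. The two laws of $u$ are ridge measures whose directions are the nonzero coordinate functionals on $\ker T$. Their shifts are $b_k=0$ and $b'_k=-z_k$.

If $u$ is the vertex of a basis $B$, then $z+u$ vanishes on $B$. No nonzero vector of $\ker T$ vanishes on $B$, so $z+u$ is basic. Thus $R(b')\le2r$. Apply Theorem 7 and add the cost $\|z\|\le r$ of the translation. ∎

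For $T=(1,\dots,1)$ and the $\ell_1$ norm, the monotonicity theorem of Efron (1965) gives this bound with constant $1$. Monotonicity fails for general $T$, but the bound survives uniformly in the densities.

## 7 Related Work

The attention kernel, the moment projection and the use of $\tau$ for attention are due to Vuckovic et al. (2020). Their sequel (Vuckovic et al., 2021) keeps only the Dirac projection. Later regularity estimates treat sequence length, other normalizations and noncompact inputs (Kim et al., 2021; Castin et al., 2024, 2025; Cole et al., 2026; Baptista et al., 2026). In these works a token is mapped to a point, so the shape of $E$ does not decide whether attention is Lipschitz.

The closest stability result for maximum-entropy laws that we know is due to Straszak and Vishnoi (2019). For finite integer supports of low facet complexity, they bound the change in total variation by $\operatorname{poly}(d,\log(1/\varepsilon))\sqrt\varepsilon$ when the mean moves by $\varepsilon$. They ask whether $\sqrt\varepsilon$ can be improved to $\varepsilon$. Theorem 10 identifies exactly when the linear rate holds in $W_1$ for convex supports. It does not settle their discrete question, which concerns polynomial constants.

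Dolera and Mainini (2020) give general criteria for Wasserstein-Lipschitz kernels. Klartag and Lehec (2025) couple exponential tilts of a log-concave measure in terms of the natural parameter. Hytönen and Naor (2016) relate the Lipschitz norm of affine regression on the unit ball of a normed space to a Wasserstein distance, as Proposition 2 does here. Our estimates must hold uniformly over all tilts, however anisotropic. The family $\nu_x$ also underlies the entropic barrier of Bubeck and Eldan (2015), and Lemma 18 is a version of the standard ellipsoid estimates in that setting.

Two limiting cases of Theorem 7 are classical. Quadratic potentials give the bound on weighted least-squares solutions by vertices (Dikin, 1974; Ben-Tal and Teboulle, 1990). Zero temperature gives sensitivity bounds for linear systems and programs (Hoffman, 1952; Cook et al., 1986). Theorem 7 covers all convex potentials and controls the whole law. Theorem 10 is an entropic counterpart of the characterization of polyhedra by Lipschitz sections (Walkup and Wets, 1969). Saumard and Wellner (2017) extend Efron's theorem in a different direction, to dependent pairs.

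Some ingredients of our proofs come from linear programming. Grouping coordinates by scale follows Vavasis and Ye (1996). Our rescaling is in the spirit of Dadush et al. (2020). Counting vertices through volumes of normal cones appears in Bonifas et al. (2014).

## 8 Conclusion

With the maximum-entropy projection, the shape of the representation space decides whether attention is Lipschitz: it is so precisely on polytopes. For given normals, and for strictly convex bodies, our bounds are sharp up to dimensional factors.

Two quantitative points remain open. We do not know whether $C_d$ in Theorems 6–8 can be taken polynomial. Also, $\kappa$ describes the worst polytope with given normals, and can overestimate $\tau(\Pi_E)$ for a particular one.

## A Proofs From Section 4

Absorbing the shift into the potentials, write $\mu\propto e^{-V}$ with $V(x)=\sum_kV_k(a_k\cdot x)$. Call $\mu$ *regular* if each $V_k$ is finite and strongly convex, with a Lipschitz derivative.

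**Reduction to regular measures.** Replace $V_k(t)$ by
$$\min_r\{V_k(r)+j(t-r)^2\}+t^2/j.$$
The first term is a Moreau envelope. It is convex, has a Lipschitz derivative, and increases to $V_k$ as $j\to\infty$. Let $U^j\uparrow V$ be the corresponding sums of envelopes.

Choose $x_0$ with $V(x_0)<\infty$. The sublevel sets of $V$ are bounded, so $V>V(x_0)+1$ on some sphere around $x_0$. By compactness, $U^{j_0}>V(x_0)+1\ge U^{j_0}(x_0)+1$ on this sphere for some $j_0$. Convexity gives $e^{-U^j}\le Ce^{-c\|x\|}$ for all $j\ge j_0$. By dominated convergence, the regularized measures converge in $W_1$, and their slopes $\beta(f)$ converge too. This applies separately to $\mu_b$ and $\mu_{b'}$. It therefore suffices to prove both upper bounds for regular measures.

For regular $\mu$ and $X\sim\mu$, define
$$s(\xi)=\mathbb E|\xi\cdot(X-\mathbb EX)|,\qquad D_b(x)=\sum_kb_kV_k'(a_k\cdot x).$$
Differentiation under the integral sign and integration by parts give
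$$\tfrac d{dt}\Big|_{t=0}\mu_{tb}(f)=\operatorname{Cov}(f,D_b),\qquad\mathbb E[w\cdot\nabla V]=\mathbb E[\operatorname{div}w].\tag{2}$$
Here $w$ is any locally Lipschitz field that grows polynomially together with its derivative. In particular,
$$\operatorname{Cov}(f,D_b)=\mathbb E\,\partial_vf\quad\text{when }b_k=a_k\cdot v\text{ for all }k.\tag{3}$$

Translating $\mu$ only changes the potentials. For $c>0$, replacing $(a_k,b_k,V_k(t))$ by $(a_k/c,b_k/c,V_k(ct))$ changes none of $\mu$, $D_b$, $R(b)$ and $\kappa$. We use both normalizations freely.

**Lemma 14.** *Let $\mu$ be regular.*

*(i) If $\mathbb EX=0$ and $H(x)=x\cdot\nabla V(x)+d$, then*
$$\sum_ks(a_k)\,|V_k'(a_k\cdot x)-V_k'(0)|\le2H(x).$$

*(ii) If $|b_k|\le\varepsilon s(a_k)$ for all $k$, and $\psi:\mathbb R\to\mathbb R$ is 1-Lipschitz, then*
$$|\operatorname{Cov}(\psi(\xi\cdot X),D_b)|\le10d\,\varepsilon\,s(\xi).$$

*Proof.* (i) Put $Y=a_k\cdot X$. The product $(V_k'(t)-V_k'(Y))(t-Y)$ is nonnegative. When $Y$ and $t$ have opposite signs, it is at least $|V_k'(t)-V_k'(0)||Y|$. Since $\mathbb EY_+=\mathbb EY_-=s(a_k)/2$, its expectation is at least $\frac12s(a_k)|V_k'(t)-V_k'(0)|$. Take $t=a_k\cdot x$ and sum over $k$. By (2), the expectations add up to
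$$\mathbb E[(\nabla V(x)-\nabla V(X))\cdot(x-X)]=H(x).$$

(ii) We may assume $\mathbb EX=0$. Then $|D_b-D_b(0)|\le2\varepsilon H$, and $|\psi(\xi\cdot X)-\mathbb E\psi(\xi\cdot X)|\le|\xi\cdot X|+s(\xi)$. By (2), $\mathbb EH=2d$ and $\mathbb E[|\xi\cdot X|H]=(2d+1)s(\xi)$. The covariance is thus at most $2\varepsilon(4d+1)s(\xi)$ in absolute value. ∎

**Definition 15.** Let $\sigma\in(0,\infty)^d$ and $M\ge1$. A regular ridge measure is *$(\sigma,M)$-triangular* if the following hold.

- **(T1)** For all $\xi$, we have $M^{-1}\max_i\sigma_i|\xi_i|\le s(\xi)\le M\max_i\sigma_i|\xi_i|$.
- **(T2)** Each $a_k$ has an index $p(k)$ with $|a_{k,p(k)}|=\|a_k\|_\infty=1$ and $\sigma_{p(k)}=\max\{\sigma_i:a_{ki}\ne0\}$.

**Lemma 16.** *Let $\mu$ be $(\sigma,M)$-triangular, and let $f$ be 1-Lipschitz for $\ell_1$. Then, with $C=C(d,M)$,*
$$\text{(a)}\ \ |\operatorname{Cov}(f,D_b)|\le C\|b\|_\infty,\qquad\text{(b)}\ \ |\operatorname{Cov}(f,X_i)|\le C\sigma_i^2.$$

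*Proof.* We use induction on $d$ and assume $\mathbb EX=0$. The constants $c,C$ depend only on $d,M$, and $C_j$ may also depend on $j$.

Put $\hat X=(X_i/\sigma_i)_i$. By (T1) and (F1), its covariance has eigenvalues in $[c,C]$. By (F2), its density $\hat p$ satisfies
$$c\,\mathbf 1_{\{\|y\|_1\le c\}}\le\hat p(y)\le Ce^{-c\|y\|_1}.\tag{4}$$
Let $\Lambda=1+\|\hat X\|_1$ and $H=H(X)\ge0$. For integers $j\ge0$, (2) and (4) give
$$\mathbb E[\Lambda^j(H+1)]\le(2d+j+1)\,\mathbb E\Lambda^j\le C_j.\tag{5}$$

Let $r_1<\dots<r_m$ be the distinct values of the $\sigma_i$. Let $P_q$ be the projection onto the coordinates with $\sigma_i\le r_q$, so that $\|P_qX\|_1\le r_q\|\hat X\|_1$. Put $\phi_q(x)=\mathbb E[f\mid P_qX=x]$.

*Step 1. There is $\eta=\eta(d,M)>0$ such that, for $q<m$,*
$$|\phi_q(x)-\phi_q(0)|\le C\|x\|_1\quad\text{whenever }\|x\|_1\le\eta r_{q+1}.\tag{6}$$

There is nothing to prove when $d=1$. Otherwise, let $\mu^t$ be the law of the remaining coordinates given $P_qX=tx$, for $0\le t\le1$. By (T2), the terms of $V$ with $\sigma_{p(k)}\le r_q$ are constant on these slices. The other $a_k$ restrict to a spanning family that still satisfies (T2). Thus $\mu^t$ is a regular ridge measure in lower dimension. It is the shift of $\mu^0$ by $tb$, where $b_k=-a_k\cdot x$ and $|b_k|\le\|x\|_1$.

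Restrict (4) to the central slice and normalize. The rescaled density of $\mu^0$ then obeys bounds of the same form. Hence $\mu^0$ satisfies (T1) with some $M'=M'(d,M)$. Set $\eta=1/(80dM')$.

Write $s_t$ for the function $s$ of $\mu^t$. As long as $\mu^t$ satisfies (T1) with constant $2M'$, we have
$$|b_k|\le\eta r_{q+1}\le2M'\eta\,s_t(a_k).$$
The derivative of $s_t(\xi)$ has one term from the measure and one from its mean. By (2) and Lemma 14(ii), each is at most $20dM'\eta\,s_t(\xi)$ in absolute value. So $|\partial_t\log s_t(\xi)|\le\frac12$ for $\xi\neq0$. Since $e^{1/2}<2$, continuity shows that (T1) holds with constant $2M'$ for all $t\in[0,1]$.

The induction hypothesis (a) and (2) now give $W_1(\mu^0,\mu^1)\le C\|x\|_1$ in the $\ell_1$ metric. Since $|\phi_q(x)-\phi_q(0)|\le\|x\|_1+W_1(\mu^0,\mu^1)$, this proves (6).

*Step 2. If $g$ is a function of $P_qX$ and $|g|\le\Lambda^j(H+1)$, then*
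$$|\operatorname{Cov}(f,g)|\le C_jr_q.\tag{7}$$

We use downward induction on $q$, for all $j$ at once. For $q=m$, combine $|f-\mathbb Ef|\le Cr_m\Lambda$ with (5).

For $q<m$, let $U$ be the event $\{\|P_qX\|_1\le\eta r_{q+1}\}$. It contains $\{\|\hat X\|_1\le\eta\}$, so $\mathbb P(U)\ge c$ by (4). Subtract from $g$ the constant $\mathbb E[g\mid U]$, which is bounded by (5). We may then assume that $\mathbb E[g\mathbf 1_U]=0$ and $|g|\le C_j\Lambda^j(H+1)$. By (5) and (6),
$$|\operatorname{Cov}(f,g\mathbf 1_U)|=\big|\mathbb E[(\phi_q(P_qX)-\phi_q(0))\,g\mathbf 1_U]\big|\le C_jr_q.$$
Outside $U$ we have $r_q\Lambda\ge\eta r_{q+1}$, and therefore
$$|g\mathbf 1_{U^c}|\le C_j\frac{r_q}{r_{q+1}}\Lambda^{j+1}(H+1).$$
The variable $g\mathbf 1_{U^c}$ is a function of $P_{q+1}X$. The case $q+1$ thus gives $|\operatorname{Cov}(f,g\mathbf 1_{U^c})|\le C_jr_q$, which proves (7).

*Step 3.* If $\sigma_i=r_q$, then $X_i$ is a function of $P_qX$ and $|X_i|\le r_q\Lambda$. So (7) gives (b).

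For (a), write $D_b(X)-D_b(0)=\sum_qg_q$, where
$$g_q=\sum_{k:\ \sigma_{p(k)}=r_q}b_k\big(V_k'(a_k\cdot X)-V_k'(0)\big).$$
By (T2), $g_q$ is a function of $P_qX$. By (T1), each direction in this sum has $s(a_k)\ge r_q/M$. Lemma 14(i) gives $|g_q|\le2M\|b\|_\infty H/r_q$. Apply (7) and sum over $q$. ∎

The next lemma supplies coordinates in which (T2) holds. It involves no measure.

**Lemma 17.** *Suppose that $\{1,\dots,d\}$ is a basis, with dual basis $(u_i)$. Put $c_{ki}=a_k\cdot u_i$ and $I_k=\{i:c_{ki}\ne0\}$. Let $b\ne0$ satisfy $b_1=\dots=b_d=0$. Then there are weights $\omega_1,\dots,\omega_d>0$ such that:*

*(i) $\omega_i\|u_i\|\le2^dR(b)$ for all $i$;*

*(ii) each $k$ has an index $p\in I_k$ with*
$$\omega_p=\min_{i\in I_k}\omega_i,\qquad\omega_p|c_{kp}|=\max_i\omega_i|c_{ki}|\ge|b_k|.$$

*Proof.* Write $R=R(b)>0$. We assign the weights in rounds. Let $S\subset\{1,\dots,d\}$ be the set of indices already weighted, initially empty. For each $k$ with $I_k\not\subset S$, put
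$$\varepsilon_k=\frac{\max\big(|b_k|,\ \max_{i\in S}\omega_i|c_{ki}|\big)}{\max_{i\notin S}|c_{ki}|}.$$
Empty maxima are $0$ and empty minima are $\infty$. Let $l$ maximize $\varepsilon_k$.

- If $\varepsilon_l>0$, give every index in $I_l\setminus S$ the weight $\min(\varepsilon_l,\min_{i\in S}\omega_i)$, and add these indices to $S$.
- If $\varepsilon_l=0$, give all remaining indices one common weight, below the previous weights and small enough for (i), and stop.

There are at most $d$ rounds, and the weights assigned never increase.

*Proof of (ii).* Let $\omega^*=\min_{i\in I_k}\omega_i$, and consider the first round that assigns the value $\omega^*$. At its start, $S=\{i:\omega_i>\omega^*\}$. In that round either $\omega^*=\varepsilon_l$ or $\varepsilon_l=0$, so $\varepsilon_k\le\omega^*$. Every index of $I_k\setminus S$ has final weight $\omega^*$. An index $p\in I_k\setminus S$ that maximizes $|c_{ki}|$ therefore satisfies (ii).

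*Proof of (i).* We show that after $t$ rounds of the first kind,
$$\omega_i\|u_i^B\|\le2^tR\quad\text{for all }i\in S\text{ and all bases }B\supset S.\tag{8}$$
Assume (8), let $l$ be chosen in the next round, and let $B\supset S\cup I_l$ be a basis. Only the new indices $j\in I_l\setminus S$ need checking.

Since $a_l=\sum_{i\in I_l}c_{li}a_i$, we have $a_l\cdot u_i^B=c_{li}$ for $i\in S\cup I_l$, and $a_l\cdot v_B(b)=0$. In particular $B'=(B\setminus\{j\})\cup\{l\}$ is a basis containing $S$. Checking the defining equations gives
$$v_{B'}(b)-v_B(b)=\frac{b_l}{c_{lj}}u_j^B,\qquad u_i^B-u_i^{B'}=\frac{c_{li}}{c_{lj}}u_j^B\quad(i\in S).$$
Apply the definition of $R$ to the first identity and (8) to the second. This yields
$$\max\Big(|b_l|,\ \max_{i\in S}\omega_i|c_{li}|\Big)\|u_j^B\|\le2^{t+1}R\,|c_{lj}|.$$
Hence $\omega_j\|u_j^B\|\le\varepsilon_l\|u_j^B\|\le2^{t+1}R$. This proves (8), and taking $B=\{1,\dots,d\}$ gives (i). ∎

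**Common setup for Theorems 6 and 7.** Let $\mu$ be regular and $\|f\|_{Lip}\le1$. Normalize so that $s(a_k)=1$ for all $k$. Relabel so that $\{1,\dots,d\}$ maximizes $|\det(a_k)_{k\in B}|$ over all bases. By Cramer's rule, $|c_{ki}|\le1$.

Apply Lemma 14(ii) to the shift $(c_{ki})_k$. By (3), this gives $|\xi\cdot u_i|\le10d\,s(\xi)$. Since $\xi=\sum_i(\xi\cdot u_i)a_i$, we obtain
$$\frac1{10d}\max_i|\xi\cdot u_i|\le s(\xi)\le d\max_i|\xi\cdot u_i|.\tag{9}$$

Given weights from Lemma 17 for a shift $b$, introduce coordinates $y$ by $x=\sum_iy_i\omega_iu_i$. Divide each pair $(a_k,b_k)$ by $\omega_p|c_{kp}|$. In these coordinates:

- The measure is $(\sigma,10d)$-triangular with $\sigma_i=1/\omega_i$, by (9) and Lemma 17(ii).
- The rescaled shift has sup norm at most $1$, by Lemma 17(ii).
- The function $f$ is $2^dR(b)$-Lipschitz for $\ell_1$, by Lemma 17(i).

**Proof of Theorem 7.** Given any $b$, let $v=v_{\{1,\dots,d\}}(b)$ and $\tilde b_k=b_k-a_k\cdot v$. Then $\tilde b_1=\dots=\tilde b_d=0$ and $R(\tilde b)\le2R(b)$. By (3),
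$$|\operatorname{Cov}(f,D_b-D_{\tilde b})|\le\|v\|\le R(b).$$
If $\tilde b\ne0$, apply the common setup to $\tilde b$. Lemma 16(a) gives $|\operatorname{Cov}(f,D_{\tilde b})|\le C_dR(b)$.

Thus $|\operatorname{Cov}(f,D_b)|\le C_dR(b)$ for every regular measure and every shift. Integrating (2) along the segment between two shifts proves the upper bound.

For the equality case, take a basis $B$ that attains $R(b'-b)$. Let $V_k(t)=t^2$ for $k\in B$, and $V_k=0$ otherwise. Then $\mu_{b'}$ is the translate of $\mu_b$ by $v_B(b'-b)$. ∎

**Proof of Theorem 6.** Fix $j\le d$. Apply Lemma 17 to the list extended by $a_{n+1}=a_j$, with $b_{n+1}=1$ and all other $b_k=0$. Every vertex is either $0$ or of the form $u_j^B$, so $R(b)\le\kappa/\|a_j\|_*$. Part (ii) for $k=n+1$ gives $\omega_j\ge1$.

Let $Y$ be the random vector in the new coordinates. Put $\beta=\beta_\mu(f)$ and $\gamma_i=\omega_i\,\beta\cdot u_i$. The normal equations read
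$$\sum_{h=1}^d\frac{\operatorname{Cov}(Y_i,Y_h)}{\sigma_i^2}\,\gamma_h=\frac{\operatorname{Cov}(Y_i,f)}{\sigma_i^2},\qquad i=1,\dots,d.$$
By Lemma 16(b), the matrix entries are bounded by $C_d$, and the right-hand sides by $C_dR(b)$. The determinant of the matrix is that of the covariance of $(Y_i/\sigma_i)_i$, which is at least $c_d$ by (T1). Cramer's rule gives
$$|\beta\cdot u_j|\le|\gamma_j|\le C_d\kappa/\|a_j\|_*.$$
The basis $(u_j)$ does not depend on $j$, and $\beta=\sum_j(\beta\cdot u_j)a_j$. Summing over $j$ finishes the proof. ∎

## B Proofs From Section 5

**Proof of Theorem 8.** The upper bound follows from (1) and Theorem 6.

For the lower bound, take $B$ and $j\in B$ that attain $\kappa$. Scale $a_j$ so that $\|u_j^B\|=1$ and $\|a_j\|_*=\kappa$. Let $X$ be uniform on
$$E_\varepsilon=\{x:\ |a_j\cdot x|<1,\ \ |a_i\cdot x|<\varepsilon\text{ for }i\in B\setminus\{j\}\}.$$
The variables $Y_i=a_i\cdot X$, for $i\in B$, are independent. Hence
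$$\beta(f)=\sum_{i\in B}a_i\frac{\operatorname{Cov}(f,Y_i)}{\operatorname{Var}Y_i}.$$
Choose $\xi$ with $\|\xi\|_*=\xi\cdot u_j^B=1$. The function $f(x)=\sin(\pi\xi\cdot x)/\pi$ is 1-Lipschitz, and
$$f(X)=\frac{\sin\pi Y_j}{\pi}+\cos(\pi Y_j)\sum_{i\ne j}(\xi\cdot u_i^B)Y_i+O(\varepsilon^2).$$
We have $\mathbb E\cos\pi Y_j=0$, $\mathbb E[Y_j\sin\pi Y_j]=1/\pi$ and $\operatorname{Var}Y_j=1/3$. Therefore $\beta(f)\to(3/\pi^2)a_j$ as $\varepsilon\to0$, and (1) applies. ∎

**Lemma 18.** *Let $X\sim\nu_x$, with covariance $\Sigma$.*

*(i) If $x\pm z\in\bar E$, then $N(z)\le64d\,\mathbb EN(X-x)$ for every seminorm $N$.*

*(ii) If $\|e\|_2\le1$, then $x+\Sigma^{1/2}e\in\bar E$.*

*(iii) If $x$ tends to an extreme point $v$ of $\bar E$, then $\nu_x\to\delta_v$ in $W_1$.*

*Proof.* (i) Write $\nu_x=\lambda_\theta$. For $w\in\bar E$ and $0<\varepsilon<1$, the map $T(y)=y+\varepsilon(w-y)$ sends $E$ into $E$. For Borel $S\subset E$,
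$$\nu_x(TS)=(1-\varepsilon)^d\int_Se^{\varepsilon\theta\cdot(w-y)}\,\nu_x(dy).\tag{10}$$
Take $S=E$, apply Jensen's inequality and let $\varepsilon\to0$. This gives $\theta\cdot(w-x)\le d$ for all $w\in\bar E$.

Choose the sign of $z$ so that $\theta\cdot z\ge0$. Take $w=x+z$ and $\varepsilon=1/(8d)$. Then $\theta\cdot(w-y)\ge-d$ on $E$, so (10) gives $\nu_x(TS)\ge\frac34\nu_x(S)$.

Let $h=\mathbb EN(X-x)$ and $S=\{y\in E:N(y-x)\le4h\}$. Then $\nu_x(S)\ge\frac34$ and $\nu_x(TS)>\frac12$, so some $y\in S$ has $Ty\in S$. Since $\varepsilon z=(Ty-x)-(1-\varepsilon)(y-x)$, we get $\varepsilon N(z)\le8h$.

(ii) Suppose $\xi\cdot y\le c$ on $E$. By (F1) applied to $c-\xi\cdot X$, we have $\xi\cdot x+\sqrt{\xi\cdot\Sigma\xi}\le c$. So every closed half-space containing $E$ contains the ellipsoid.

(iii) Any weak limit point is a law on the compact set $\bar E$ with mean $v$. Since $v$ is extreme, this law is $\delta_v$. ∎

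Since $\|x-v\|\le\mathbb E\|X-v\|$ for every $v$, part (i) implies
$$\|z\|\le128d\,\mathbb E\|X-v\|\quad\text{whenever }x\pm z\in\bar E.\tag{11}$$

**Proof of Theorem 9.** Fix an extreme point and translate it to $0$. By Lemma 18(iii),
$$\int\|y\|\,\nu_x(dy)\le\tau\|x\|\quad\text{for all }x\in E.\tag{12}$$
Let $\mathcal C$ be the closure of the increasing union $\bigcup_{t>0}tE$. Put $\mathcal C^*=\{\theta:\theta\cdot y\ge0\text{ on }\mathcal C\}$, and let $\mathbb B$ be the unit ball of the norm.

*Step 1: $\mathcal C$ contains no line.* For $p,q\in E$, apply (11) and (12) with $x=(p+q)/2$ and $z=(p-q)/2$. This gives $\|p-q\|\le128d\tau\|p+q\|$. The inequality extends to $p,q\in\mathcal C$, where $q=-p$ forces $p=0$.

*Step 2: a cap of $\mathcal C$ is small on average.* By Step 1, $\mathcal C^*$ has nonempty interior. The function $Z(\theta)=\int_{\mathcal C}e^{-\theta\cdot y}dy$ is finite and smooth on this interior, and infinite elsewhere. It is lower semicontinuous and homogeneous of degree $-d$. It therefore has a minimizer $\theta_0$ over $\mathbb B^\circ$, with $\|\theta_0\|_*=1$.

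Let $Y$ have density proportional to $e^{-\theta_0\cdot y}$ on $\mathcal C$. First-order optimality gives $\|\mathbb EY\|=\theta_0\cdot\mathbb EY$, and homogeneity gives $\theta_0\cdot\mathbb EY=d$.

If $X\sim\lambda_{-t\theta_0}$, then $tX$ has density proportional to $e^{-\theta_0\cdot y}$ on $tE$. Multiply (12) by $t$ and let $t\to\infty$ to obtain $\mathbb E\|Y\|\le\tau d$.

Put $K=\{y\in\mathcal C:\theta_0\cdot y\le1\}$. Since $e^{-\theta_0\cdot y}\mathbf 1_{\mathcal C}=\int_0^\infty e^{-r}\mathbf 1_{rK}\,dr$, the average of $\|y\|$ over $K$ equals $\mathbb E\|Y\|/(d+1)\le\tau$. With $L=2\tau\mathbb B$, Markov's inequality gives $|K\cap L|\ge|K|/2$.

*Step 3: $\mathcal C^*$ is large.* For $k\in K$, $l\in L$ and $w\in K\cap L$, we have $k+w\in2K$ and $l-w\in2L$. So $\mathbf 1_{2K}*\mathbf 1_{2L}\ge|K\cap L|$ on $K+L$. Integrating gives the familiar inequality $|K+L||K\cap L|\le4^d|K||L|$. Hence $|K+L|\le2(8\tau)^d|\mathbb B|$.

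By (F3), the body $\Delta=(K+L)^\circ$ satisfies
$$|\Delta|\ge\tfrac12\big(c/(8\tau)\big)^d|\mathbb B^\circ|.$$
From $\Delta\subset K^\circ$ we get $\theta_0-\Delta\subset\mathcal C^*$. We also have $\Delta\subset L^\circ=\mathbb B^\circ/(2\tau)$ and $\tau\ge1$. Consequently the sets $(1+2j/\tau)\theta_0-\Delta$, for $j=0,\dots,\lfloor\tau\rfloor$, are disjoint subsets of $\mathcal C^*\cap4\mathbb B^\circ$. Thus
$$|\mathcal C^*\cap4\mathbb B^\circ|\ge\tfrac12(c/8)^d\,\tau^{1-d}|\mathbb B^\circ|.$$

The cones $\mathcal C^*$ of two distinct extreme points $v,v'$ meet only inside the hyperplane $(v-v')^\perp$. There are therefore at most $2(32/c)^d\tau^{d-1}$ extreme points. ∎

**Proof of Theorem 11.** Write $\rho=\rho_E$ and $r(x)=\operatorname{dist}(x,\partial E)$. Contracting a chord towards the boundary point nearest to its midpoint shows that $\rho(t)/t$ is nonincreasing. A point with $r(x)=t$ shows that $\rho(t)\ge t$.

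Let $X\sim\nu_x$. By Lemma 18(ii), $\|X-x\|\le\rho(r(x))\,\|\Sigma^{-1/2}(X-x)\|_2$. Therefore
$$\mathbb E\|X-x\|^2\le d\,\rho(r(x))^2.\tag{13}$$
Let $f$ be 1-Lipschitz and $\beta=\beta_{\nu_x}(f)$, which is the gradient of $x\mapsto\nu_x(f)$. Apply Lemma 18(i) with $N(z)=|\beta\cdot z|$ to all $z$ with $\|z\|\le r(x)$. Since $\operatorname{Var}(\beta\cdot X)\le\operatorname{Var}f$, (13) gives
$$r(x)\|\beta\|_*\le64d\sqrt{\operatorname{Var}f}\le64d^{3/2}\rho(r(x)).\tag{14}$$

Now let $\|x-y\|\le t$. If $r(x)>2t$, then $r\ge t$ on the segment $[x,y]$. Integrating (14) gives $W_1(\nu_x,\nu_y)\le64d^{3/2}\rho(t)$. If $r(x)\le2t$, then (13) gives
$$W_1(\nu_x,\nu_y)\le t+\sqrt d\,\big(\rho(2t)+\rho(3t)\big)\le(1+5\sqrt d)\rho(t).$$
This proves the upper bound.

Finally, suppose that $\bar E$ is strictly convex, $r(x)\le t$ and $x\pm z\in\bar E$. A boundary point $v$ nearest to $x$ is extreme. Let $y\to v$ along the segment from $x$ to $v$. Lemma 18(iii) and (11) give
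$$\Omega_E(t)\ge\mathbb E\|X-v\|\ge\frac{\|z\|}{128d}.$$
Taking the supremum over $x$ and $z$ proves the lower bound. ∎
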